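\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prob}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\Ru}{R_{\rm u}}
\newcommand{\Rf}{R_{\rm f}}
\newcommand{\D}{\mathcal D}

\begin{document}
\title{The Price of Uncoded Placement Relative to File-Wise Coding under Arbitrary Popularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching schemes for nonuniform file popularity usually store uncoded pieces of files. We ask how much this restriction costs. The benchmark is the minimum average load $\Rf$ under file-wise placement, where a cache may hold any function, linear or not, of each file but may not mix different files. Delivery is unrestricted. First, we give a scheme with uncoded placement and XOR delivery whose memory allocation solves a convex program. Then, we prove a converse bound for all file-wise placements. It shows that, for every number of users, number of files and popularity distribution, and every cache size of $M\ge16$ files, the average load of this scheme is at most $\frac43(1+22M^{-1/4})(\Rf+2)$. Next, we construct systems in which every uncoded placement, with any delivery, asymptotically loses a factor $\frac32(1-e^{-2})\approx1.297$. Hence, for large caches and large loads, the worst-case price of uncoded placement lies between $1.296$ and $4/3$. Finally, for every Zipf exponent in $(1/2,1)$, with $K\to\infty$ users and $N\gg K$ files, we show that uncoded placement loses a constant factor when $KM/N$ is any sufficiently small positive constant.
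\end{abstract}

\section{Introduction}
In the caching network of Maddah-Ali and Niesen~\cite{MN,MNdec}, a server with $N$ files reaches $K$ users over one shared link, and each user has a cache of $M$ files. The original scheme stores plain bits and uses coding only for delivery. For worst-case requests and for uniform popularity, the optimal load under such \emph{uncoded placement} is known exactly~\cite{WTP,YMA}. It is within a factor $2.00884$ of the unrestricted optimum, and equals it for $K\le5$ as $N\to\infty$~\cite{YMA2}. Coded placement is known to help when the library is small compared with the number of users~\cite{CFL,TC}.

Much less is known under an arbitrary popularity distribution. The schemes in~\cite{NM,Ji,Zhang} group files by popularity. Their guarantees hold against all placements, but only up to large factors. Jin \emph{et al.}~\cite{Jin} instead optimize over all uncoded placements for one fixed XOR delivery rule, and this approach is developed in~\cite{DY,SLB,DD1}. With unrestricted delivery, the best uncoded placement is known for two files~\cite{SQG} and for two users~\cite{DD2}. This line of work leaves two questions. How close can an explicit XOR rule come to the best delivery? How much is lost by keeping the placement uncoded in the first place?

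There is evidence that something can be lost in a different model. In hotplug caching~\cite{MT}, some users are offline during delivery. Tuninetti recently showed that offline users penalize uncoded placement~\cite{T1}, and that coding within each file removes the penalty~\cite{T2}. In our model all users are online. We show that unequal popularity nevertheless has a similar effect, because a user who requests a very popular or a very unpopular file takes little part in coded multicasting.

In this paper, we address both questions relative to \emph{file-wise} placement. This class contains all uncoded placements, all MDS-coded placements of individual files, and all nonlinear encodings of individual files. The contributions are as follows.
\begin{itemize}
\item We give a delivery rule for files cached at different fractions. Its average load has a closed form that is convex in these fractions (Sections~\ref{S:scheme} and~\ref{S:opt}).
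\item We prove a converse bound for every file-wise placement and every request vector. It implies that the optimized scheme is within a factor $4/3+O(M^{-1/4})$ of every file-wise scheme, up to a bounded additive term, uniformly in $K$, $N$ and the popularity (Section~\ref{S:conv}).
\item We show that no choice of uncoded placement and delivery can bring this factor below $\frac32(1-e^{-2})$. This determines the asymptotic worst-case price of uncoded placement to within $3\%$ (Section~\ref{S:gain}).
\item For Zipf exponents in $(1/2,1)$, many users, a much larger library and small $KM/N$, we show that uncoded placement is suboptimal by a constant factor. The proof improves an optimal uncoded scheme without knowing what that scheme is (Section~\ref{S:gain}).
\end{itemize}
The factor $4/3$ is not proved against placements that code across files. We also do not determine the exact price within the interval above.

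\section{Problem Setting}\label{S:set}
The files $W_1,\dots,W_N$ are independent and uniform on $F$ bits. User $k$ stores $Z_k$, a function of the library with at most $MF$ bits. The users then make independent requests, asking for file $n$ with probability $p_n$, where $p_1\ge\dots\ge p_N$. For a request vector $\mathbf d=(d_1,\dots,d_K)$, the server broadcasts a function $Y$ of the library with $R(\mathbf d)F$ bits. User $k$ must recover $W_{d_k}$ without error from $Y$, $Z_k$ and $\mathbf d$. The average load is $\E R(\mathbf d)$. We write $\D=\{d_1,\dots,d_K\}$ for the set of distinct requested files.

A placement is \emph{file-wise} if $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,n}$ is a function of $W_n$ alone. It is \emph{uncoded} if each $Z_{k,n}$ is a fixed subset of the bits of $W_n$. Let $\Rf(M)$ and $\Ru(M)$ be the infimum of the average load over all $F$ and all schemes with file-wise and uncoded placement, respectively. Then $\Rf\le\Ru$, and both are convex in $M$ by memory sharing.

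Entropies are measured in units of $F$ bits. For a file-wise placement, define
\[
q_{k,n}=H(Z_{k,n}),\qquad q_n=\frac1K\sum_{k=1}^Kq_{k,n}.
\]
Then $0\le q_n\le1$ and $\sum_nq_n\le M$. We call $\mathbf q=(q_n)$ the \emph{allocation} of the placement. Under a file-wise placement, the server and the users can act as if all unrequested files were zero. We therefore assume that $Y$ depends only on the requested files.

We use one known converse, the acyclic bound~\cite{WTP,YMA}. If the placement is uncoded and users $u_1,\dots,u_r$ request distinct files, then
\begin{equation}\label{e:acyc}
R(\mathbf d)\ge\sum_{k=1}^r\big(\text{fraction of $W_{d_{u_k}}$ stored by none of }u_1,\dots,u_k\big).
\end{equation}

\section{Coded Caching Scheme}\label{S:scheme}
In this section, we present an uncoded scheme for any allocation $\mathbf q$ and relate it to earlier schemes.

\subsection{Placement and Delivery}
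Every bit of every file carries a label $(T_1,\dots,T_K)\in[0,1]^K$, and the labels within a file are uniformly distributed. To implement this, cut the cube along the thresholds $q_1,\dots,q_N$ and give each cell a share of each file equal to its volume. This is exact for rational $\mathbf q$ and suitable $F$. Other allocations are approached from below.

\begin{algorithm}[h]
\caption{Coded Caching with Thinned Side Information}\label{alg}
\textbf{placement}
\begin{algorithmic}[1]
\STATE User $j$ stores the bits of $W_n$ with $T_j<q_n$, for all $n$.
\end{algorithmic}
\textbf{delivery}
\begin{algorithmic}[1]
\STATE Renumber the users so that $a_k=q_{d_k}$ satisfies $a_1\le\dots\le a_K$.
\FOR{each user $k$ and each bit of $W_{d_k}$ with $T_k\ge a_k$}
\STATE Let $i$ be the least index with $i<k$ and $T_i<a_i$, or $i=k$ if there is none.
\STATE Put the bit in $V_{k,\mathcal S}$, where $\mathcal S=\{i,k\}\cup\{j>i:T_j<a_i\}$.
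\ENDFOR
\STATE For each nonempty $\mathcal S$, send $\bigoplus_{k\in\mathcal S}V_{k,\mathcal S}$ with zero padding.
\end{algorithmic}
\end{algorithm}

For a multiset $\mathbf a$ with elements $0\le a_1\le\dots\le a_r\le1$, define
\[
\Lambda(\mathbf a)=\sum_{k=1}^r\prod_{j=1}^k(1-a_j).
\]

\begin{Lem}[Load]\label{L:load}
Algorithm~\ref{alg} serves every request vector with load $\Lambda(q_{d_1},\dots,q_{d_K})$.
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\subsection{Relations with Existing Schemes}
The placement is the popularity-based random placement of~\cite{Ji}. It corresponds to the file partition $x_{n,\mathcal S}=q_n^{|\mathcal S|}(1-q_n)^{K-|\mathcal S|}$ in~\cite{Jin}. The delivery in~\cite{Jin} always combines a bit with bits for all the users who store it. Algorithm~\ref{alg} ignores some of these users, so that each XOR is only as long as the piece of its first member. Moving bits to smaller multicast groups also underlies the procedure in~\cite{HCD}. An expression of the form $\Lambda$ appears in~\cite{Wang}, where the fractions differ across users instead of files.

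\section{Average Load Minimization}\label{S:opt}
We now optimize the allocation. Let $q_1\ge\dots\ge q_N$. Divide $[0,1]$ into consecutive intervals of lengths $p_N,\dots,p_1$, and let $q(u)=q_n$ on the interval of file $n$. Put $Q(u)=\int_0^uq(v)\,dv$.

\begin{Lem}[Average Load]\label{L:avg}
The average load of Algorithm~\ref{alg} is
\begin{equation}\label{e:avg}
\overline R(\mathbf q)=K\int_0^1(1-Q(u))^{K-1}du+(1-Q(1))^K-1,
\end{equation}
which is convex in $\mathbf q$.
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\begin{Prob}[Allocation Optimization]\label{P}
\[
\overline R^*(M)=\min_{\mathbf q}\ \overline R(\mathbf q)\quad\text{s.t.}\quad1\ge q_1\ge\dots\ge q_N\ge0,\quad\sum_{n=1}^Nq_n\le M.
\]
\end{Prob}

Problem~\ref{P} is a convex program in $N$ variables, and $\Ru(M)\le\overline R^*(M)$.

\section{Converse Bound}\label{S:conv}
In this section, we first bound the load of a single request vector. We then compare $\overline R^*(M)$ with $\Rf(M)$.

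\subsection{Bound for One Request Vector}
\begin{Thm}[Weighted Converse]\label{T:conv}
Consider any file-wise scheme. Suppose that under $\mathbf d$ the users $u_1,\dots,u_r$ request distinct files $f_1,\dots,f_r$. For all $g_1,\dots,g_r\ge0$,
\begin{equation}\label{e:conv}
R(\mathbf d)\ge\sum_{k=1}^r(2g_k-g_k^2)-2\sum_{k<j}g_kg_j\,q_{u_j,f_k}-2\sum_{k=1}^rg_k\,q_{u_k,f_k}.
\end{equation}
\end{Thm}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

The bound depends on the placement only through the entropies $q_{k,n}$. Its proof assigns to each file a potential, defined as a supremum over auxiliary variables, and bounds how far one broadcast can lower the sum of the potentials. Such suprema appear in the entropic form of Brascamp--Lieb inequalities~\cite{CC}, and the recoupling of auxiliary variables is in the spirit of the copy argument of~\cite{ZY}. The quadratic form resembles Kounias's bound on the probability of a union~\cite{Ko}.

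Choosing $g_k=\frac12\prod_{j<k}\sqrt{1-q_{f_j}}$ turns \eqref{e:conv} into a comparison with $\Lambda$. Write $\mathbf q_\D$ for the multiset $(q_n)_{n\in\D}$.

\begin{Cor}[Comparison for Each Request Vector]\label{C:point}
Consider any file-wise scheme with allocation $\mathbf q$. Let $\widetilde R(\mathbf d)$ be its load averaged over the $K!$ permutations of $\mathbf d$. Then
\[
\Lambda(\mathbf q_\D)\le\tfrac43\widetilde R(\mathbf d)+\tfrac53 .
\]
\end{Cor}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

Corollary~\ref{C:point} does not involve the popularity. For distinct requests, it says that any file-wise scheme can be replaced by Algorithm~\ref{alg} with the same allocation, at a cost of a factor $4/3$ and an additive $5/3$ in the permutation-averaged load.

\subsection{Bound under Arbitrary File Popularity}
Algorithm~\ref{alg} does not exploit repeated requests. For large caches, they can be absorbed by giving all frequently requested files the same cache fraction.

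\begin{Thm}[Factor $4/3$]\label{T:main}
For all $K$, $N$, $(p_n)$ and $M\ge16$,
\begin{equation}\label{e:main}
\Rf(M)\le\Ru(M)\le\overline R^*(M)\le\tfrac43\big(1+22M^{-1/4}\big)\big(\Rf(M)+2\big)-1 .
\end{equation}
Moreover, for every $M\ge0$,
\begin{equation}\label{e:main2}
\overline R^*(M)\le\tfrac43\Rf(M)+\tfrac53+\tbinom K2\sum_np_n^2 .
\end{equation}
\end{Thm}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

Thus, when the cache size and the load are large, Problem~\ref{P} determines both $\Ru$ and $\Rf$ within a factor $4/3+o(1)$, for every popularity. Optimal index coding and arbitrary coding within files, taken together, save at most about one quarter of the load of the optimized Algorithm~\ref{alg}.

\section{Gain of Coded Placement}\label{S:gain}
We now show that nearly all of this factor is a real loss of uncoded placement. The tool is a code that looks like the Maddah-Ali--Niesen placement to \emph{every} set of $A$ users. Such codes are due to Tuninetti~\cite{T2}, who uses Reed--Muller codes, and the case $\ell=1$ is in~\cite{MT}. We include a short proof.

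\begin{Lem}[Embedding]\label{L:emb}
Let $1\le\ell\le A\le K$. A block of $\binom A\ell$ symbols from a field with at least $K$ elements can be encoded so that each user stores $\binom{A-1}{\ell-1}$ symbols and the following holds. For every set $\mathcal I$ of $A$ users, an invertible linear map sends the block to symbols indexed by the $\ell$-subsets $\mathcal S\subseteq\mathcal I$, and each user in $\mathcal S$ can compute the symbol with index $\mathcal S$.
\end{Lem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\subsection{A Nearly Extremal Popularity}
\begin{Thm}[Loss of Uncoded Placement]\label{T:ex}
Fix an integer $m\ge1$. For $\nu\to\infty$, let $K=\nu^2$, $N=\nu^3+1$, $p_1=1-1/\nu$ and $p_2=\dots=p_N=\nu^{-4}$. Let $A=\nu+\lceil\nu^{2/3}\rceil$ and $M=1+m\nu^3/A$. Then
\[
\Rf(M)\le(1+o(1))\frac{\nu}{m+1},\qquad\Ru(M)\ge(1-o(1))\,\nu\,\frac{1-e^{-m}}m .
\]
\end{Thm}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

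The users who request file~1 play the role of the offline users in~\cite{T1,T2}. For $m=1,2,3$, the ratio of the two bounds tends to about $1.264$, $1.297$ and $1.267$.

Define the \emph{price of uncoded placement} $\rho$ as the supremum of $\limsup\Ru/\Rf$ over all sequences of systems with $M\to\infty$ and $\Rf\to\infty$. The systems in Theorem~\ref{T:ex} qualify, since $\Rf\to\infty$ by \eqref{e:main}. Theorems~\ref{T:main} and~\ref{T:ex} give the following.

\begin{Cor}[Price of Uncoded Placement]
$\frac32(1-e^{-2})\le\rho\le\frac43$.
\end{Cor}

\subsection{Zipf Popularity}
A loss also occurs when no single file is popular. Here the inactive users are those who request files that are not worth caching.

\begin{Thm}[Strict Suboptimality]\label{T:zipf}
Consider a sequence of systems with $K\to\infty$, $K/N\to0$ and $\sum_{n\le xN}p_n\to L(x)$ for every $x\in(0,1]$. Suppose that $L(x)\to0$ as $x\to0$, that $L(1/2)<1$, and that $L(x)/\sqrt x$ is unbounded. Then there is $\tau_0>0$ such that, for every fixed $\tau\in(0,\tau_0)$ and $M=\tau N/K$,
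\[
\liminf\frac{\Ru(M)-\Rf(M)}K>0 .
\]
\end{Thm}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

Since $\Rf\le K$, the loss is a constant factor. The Zipf law $p_n\propto n^{-\gamma}$ with $\gamma<1$ has $L(x)=x^{1-\gamma}$, so the theorem covers every $\gamma\in(1/2,1)$. In this regime, no optimization of uncoded placement and delivery reaches the information-theoretic limit.

\section{Conclusion}
We compared uncoded placement with arbitrary coding within files under an arbitrary popularity distribution. For large caches and loads, an explicit uncoded scheme loses a factor of at most $4/3+o(1)$, while some popularities force every uncoded scheme to lose about $1.297$. We also proved a strict loss for Zipf exponents in $(1/2,1)$, with many users, a large library and small $KM/N$.

Two questions remain open. One is the exact value of $\rho$. The other is whether Theorem~\ref{T:main} extends to placements that code across files.

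\section*{Appendix A: Proof of Lemmas~\ref{L:load} and~\ref{L:avg}}
Fix $\mathcal S$, and let $i=\min\mathcal S$ and $k\in\mathcal S$. A bit in $V_{k,\mathcal S}$ has $T_j<a_i\le a_k$ for all $j\in\mathcal S\setminus\{k\}$, so all these users store it. Hence each user in $\mathcal S$ recovers its own term of the XOR. Every missing bit is assigned to some $\mathcal S$, so delivery succeeds.

Put $\pi_i=\prod_{j<i}(1-a_j)$. The conditions on the label are one condition for each coordinate. For both $k=i$ and $k>i$, they give
\[
|V_{k,\mathcal S}|/F=\pi_i\,(1-a_k)\,a_i^{|\mathcal S|-1}(1-a_i)^{K-i-|\mathcal S|+1}.
\]
This is largest for $k=i$. Summing over all $\mathcal S$ with minimum $i$ gives $\pi_i(1-a_i)$. Summing over $i$ proves Lemma~\ref{L:load}.

For Lemma~\ref{L:avg}, generate the requests from independent uniform points $\xi_1,\dots,\xi_K\in[0,1]$. Since $q(\cdot)$ is nondecreasing, the load is $\sum_k(1-q(\xi_k))\prod_{j:\xi_j<\xi_k}(1-q(\xi_j))$. Its mean is
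\[
K\int_0^1(1-q(u))(1-Q(u))^{K-1}du,
\]
which equals \eqref{e:avg} because $Q'=q$. Convexity holds because each $Q(u)\in[0,1]$ is linear in $\mathbf q$.

\section*{Appendix B: Proof of Theorem~\ref{T:conv}}
Write $X_k=W_{f_k}$, $C_{jk}=Z_{u_j,f_k}$, $c_{jk}=H(C_{jk})$ and $R=R(\mathbf d)$. Fix all other files to zero. Then $H(Y)\le R$, and $X_j$ is a function of $(Y,C_{j1},\dots,C_{jr})$. For a real $\lambda$ and a finite random variable $U$ jointly distributed with $X_k$, define
\[
\Phi_k(\lambda,U)=\lambda H(X_k|U)-\sum_{j>k}g_jH(C_{jk}|U),\qquad G_k(\lambda)=\sup_U\Phi_k(\lambda,U).
\]
The function $G_k$ is finite and convex. Taking $U=X_k$ and taking $U$ constant show, respectively, that
\begin{equation}\label{e:G}
G_k(\lambda)=0\ \ (\lambda\le0),\qquad G_k(\lambda)\ge\lambda-\sum_{j>k}g_jc_{jk}\ \ (\lambda\in\mathbb R).
\end{equation}

First, we show that for every $\lambda\ge0$,
\begin{equation}\label{e:step}
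\sum_k\big[G_k(\lambda)-G_k(\lambda-g_k)\big]\le\lambda R+\sum_kg_kc_{kk}.
\end{equation}
Take any $U_1,\dots,U_r$, and couple them so that the pairs $(X_k,U_k)$ are independent. Let $\mathbf U=(U_1,\dots,U_r)$ and $V_k=(Y,\mathbf U,X_{>k})$. By independence,
\begin{align*}
\Delta_k&\triangleq H(X_k|U_k)-H(X_k|V_k)=I(X_k;Y|\mathbf U,X_{>k}),\\
e_{jk}&\triangleq H(C_{jk}|U_k)-H(C_{jk}|V_k)=I(C_{jk};Y|\mathbf U,X_{>k}).
\end{align*}
The chain rule gives $\sum_k\Delta_k\le H(Y)\le R$. Let $C_{j,<j}=(C_{jk})_{k<j}$. Since $X_j$ is a function of $(V_j,C_{j,<j},C_{jj})$,
\begin{align}
H(X_j|V_j)&\le c_{jj}+I(X_j;C_{j,<j}|Y,\mathbf U,X_{>j})\nonumber\\
&\le c_{jj}+I(X_j,Y;C_{j,<j}|\mathbf U,X_{>j})\nonumber\\
&\overset{(a)}=c_{jj}+\sum_{k<j}I(Y;C_{jk}|\mathbf U,X_{\ge j},C_{j,k+1},\dots,C_{j,j-1})\nonumber\\
&\overset{(b)}\le c_{jj}+\sum_{k<j}e_{jk}.\label{e:dec}
\end{align}
Step (a) uses the independence of $X_j$ and $C_{j,<j}$ given $(\mathbf U,X_{>j})$, and then the chain rule. For (b), note that $C_{jk}$ is independent of $X_{>k}$ given $\mathbf U$. Enlarging the conditioning from a function of $X_{>k}$ to $X_{>k}$ itself therefore cannot decrease the mutual information.

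By the definitions,
\[
\Phi_k(\lambda,U_k)-\Phi_k(\lambda-g_k,V_k)=\lambda\Delta_k+g_kH(X_k|V_k)-\sum_{j>k}g_je_{jk}.
\]
Sum over $k$. By \eqref{e:dec}, the terms $e_{jk}$ cancel, and the sum is at most $\lambda R+\sum_kg_kc_{kk}$. Each $V_k$ is admissible in the supremum defining $G_k(\lambda-g_k)$. Taking the supremum over $U_1,\dots,U_r$ proves \eqref{e:step}.

Next, integrate \eqref{e:step} over $\lambda\in[0,1]$. By \eqref{e:G}, the $k$th term on the left becomes
\[
\int_{1-g_k}^1G_k(\lambda)\,d\lambda\ge g_k-\frac{g_k^2}2-g_k\sum_{j>k}g_jc_{jk}.
\]
The right side becomes $R/2+\sum_kg_kc_{kk}$. Multiplying by two gives \eqref{e:conv}.

\section*{Appendix C: Proof of Corollary~\ref{C:point}}
List $\D$ as $f_1,\dots,f_r$ so that $a_k=q_{f_k}$ is nondecreasing. Choose one request for each $f_k$, and assign the $K$ requests to the users by a uniform permutation. Each $u_j$ is then a uniform user, so $\E q_{u_j,f_k}=a_k$.

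Put $s_k=\prod_{j<k}\sqrt{1-a_j}$ for $1\le k\le r+1$, and $g_k=s_k/2$. Since $a/2\le1-\sqrt{1-a}$, we have $g_ka_k\le s_k-s_{k+1}$. Hence $\sum_{k<j}g_ka_k\le1-s_j$. Averaging \eqref{e:conv} gives
\[
\widetilde R(\mathbf d)\ge\sum_{j=1}^r\Big[s_j-\frac{s_j^2}4-s_j(1-s_j)\Big]-2(1-s_{r+1})=\frac34\sum_{j=1}^rs_j^2-2(1-s_{r+1}).
\]
Now $\sum_{j\le r}s_j^2=\Lambda(\mathbf q_\D)+1-s_{r+1}^2$, and $2s-\frac34s^2\ge0$ on $[0,1]$. Therefore $\widetilde R(\mathbf d)\ge\frac34\Lambda(\mathbf q_\D)-\frac54$.

\section*{Appendix D: Proof of Theorem~\ref{T:main}}
We use two properties of $\Lambda$.

(i) Raising an element does not increase $\Lambda$. Adding an element increases $\Lambda$ by an amount in $[0,1]$. Both facts follow by comparing the sorted lists. In particular, after an insertion the new list $\mathbf a'$ satisfies $a'_k\le a_k\le a'_{k+1}$.

(ii) For $0<\theta\le1$, we have $\theta(1+\Lambda(\theta\mathbf a))\le1+\Lambda(\mathbf a)$. To prove this, write $\Gamma=1+\Lambda$, so that $\Gamma(\mathbf a)=1+(1-a_1)\Gamma(\mathbf b)$ with $\mathbf b=(a_2,\dots,a_r)$. A geometric sum gives $a_1\Gamma(\mathbf b)\le1$. By induction on $r$,
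\[
\theta\Gamma(\theta\mathbf a)\le\theta+(1-\theta a_1)\Gamma(\mathbf b)=\Gamma(\mathbf a)-(1-\theta)\big(1-a_1\Gamma(\mathbf b)\big)\le\Gamma(\mathbf a).
\]

\subsection*{Sorting the Allocation}
Take a file-wise scheme with average load $R$ and allocation $\mathbf q$. The law of $\mathbf d$ is invariant under permutations, so Corollary~\ref{C:point} gives
\begin{equation}\label{e:B}
\E\Lambda(\mathbf q_\D)\le\tfrac43R+\tfrac53 .
\end{equation}
Suppose that $n<n'$ and $q_n<q_{n'}$. For any set $\mathcal A$ containing neither index, replacing every request for $n'$ by one for $n$ shows that $\Pr[\D=\mathcal A\cup\{n\}]\ge\Pr[\D=\mathcal A\cup\{n'\}]$. By (i), exchanging $q_n$ and $q_{n'}$ does not increase $\E\Lambda(\mathbf q_\D)$. We may thus assume that \eqref{e:B} holds with $q_1\ge\dots\ge q_N$.

This $\mathbf q$ is feasible in Problem~\ref{P}. By (i), each repeated request adds at most one to the load. The expected number of repeated requests is at most $\binom K2\sum_np_n^2$. This proves \eqref{e:main2}.

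\subsection*{Modifying the Allocation}
Let $\delta=M^{-1/4}\le1/2$, and let $1,\dots,h$ be the files with $Kp_n>\delta$. Put $q'_n=q_n$ for $n>h$. For $n\le h$, put
\[
q'_n=a\triangleq\min\Big\{1,\frac{q_1+\dots+q_h+\delta M}{(1-\delta)h}\Big\},
\]
with $a=1$ if $h=0$. Then $\mathbf q'$ is nonincreasing, and $\sum_nq'_n\le M(1+\delta)/(1-\delta)$.

Let $X_n$ be the number of requests for file $n$, and let $\Pi_n=\prod_{n'\in\D,\,n'>n}(1-q_{n'})$. Define
\[
\alpha=\sum_{n>h}X_n(1-q_n)\Pi_n,\qquad\beta=\sum_{n>h}\mathbf 1[X_n\ge1](1-q_n)\Pi_n .
\]
With $\D'=\D\cap\{1,\dots,h\}$, the definition of $\Lambda$ gives
\begin{equation}\label{e:split}
\Lambda(q'_{d_1},\dots,q'_{d_K})\le\alpha+\Pi_h\frac{1-a}a,\qquad\Lambda(\mathbf q_\D)=\beta+\Pi_h\Lambda(\mathbf q_{\D'}).
\end{equation}
We compare the two pairs of terms separately.

\emph{Rare files.} Keep $h$ and $\mathbf q$ fixed, and let $\E_k$ denote expectation with $k\le K$ users. Since $(X_n-1)_+\le\binom{X_n}2$ and $kp_n\le\delta$ for $n>h$, we have for $k\ge2$
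\[
\E_k[\alpha-\beta]\le\sum_{n>h}\binom k2p_n^2(1-q_n)\E_{k-2}\Pi_n\le\frac\delta2\sum_{n>h}(k-1)p_n(1-q_n)\E_{k-2}\Pi_n=\frac\delta2\E_{k-1}\alpha .
\]
Also $\E_1\alpha=\E_1\beta$, and $\E_k\beta$ is nondecreasing in $k$ by (i). Induction gives
\begin{equation}\label{e:rare}
\E\alpha\le\frac{\E\beta}{1-\delta/2}\le(1+\delta)\E\beta .
\end{equation}

\emph{Frequent files.} Suppose that $a<1$, since otherwise the last term in the first part of \eqref{e:split} vanishes. At least $\delta h$ indices $n$ satisfy $(1-\delta)h\le n\le h$. Each has $q_n\le(q_1+\dots+q_h)/n\le a$ and is requested with probability at least $1-e^{-\delta}\ge\delta/2$. Let $J$ be the number of them in $\D$, and let $\mu=\E J$. Since $ah\ge\delta M$,
\[
a\mu\ge\delta^3M/2=1/(2\delta).
\]
The events $\{n\in\D\}$ are pairwise negatively correlated, so Chebyshev's inequality gives $\Pr[J<\mu/2]\le4/\mu$. If $J\ge\mu/2$, then by (i) and the inequality $1/(1-e^{-x})\le1+1/x$,
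\[
\Lambda(\mathbf q_{\D'})\ge\frac{1-a}a\big(1-e^{-a\mu/2}\big)\ge\frac{1-a}a\cdot\frac1{1+4\delta}.
\]
The event $J<\mu/2$ contributes at most $4/(a\mu)\le8\delta$ to $\E[\Pi_h(1-a)/a]$. Hence
\begin{equation}\label{e:freq}
\E\Big[\Pi_h\frac{1-a}a\Big]\le(1+4\delta)\E\big[\Pi_h\Lambda(\mathbf q_{\D'})\big]+8\delta .
\end{equation}

\subsection*{Restoring the Cache Size}
Combining \eqref{e:B}--\eqref{e:freq},
\[
1+\overline R(\mathbf q')\le1+(1+4\delta)\big(\tfrac43R+\tfrac53\big)+8\delta\le(1+6\delta)\tfrac43(R+2).
\]
With $\theta=(1-\delta)/(1+\delta)$, the allocation $\theta\mathbf q'$ is feasible in Problem~\ref{P}. By (ii),
\[
1+\overline R^*(M)\le\frac{(1+\delta)(1+6\delta)}{1-\delta}\cdot\frac43(R+2)\le(1+22\delta)\frac43(R+2).
\]
Taking the infimum over schemes proves \eqref{e:main}.

\section*{Appendix E: Proof of Lemma~\ref{L:emb}}
Call the field $\mathbb F$, and choose Vandermonde vectors $v_1,\dots,v_K\in\mathbb F^A$, any $A$ of which form a basis. Identify the block with an alternating $\ell$-linear form $\omega$ on $\mathbb F^A$. User $k$ stores $\omega(v_k,\cdot,\dots,\cdot)$. This is an alternating $(\ell-1)$-linear form on $\mathbb F^A/\langle v_k\rangle$, so it takes $\binom{A-1}{\ell-1}$ symbols.

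For any $\mathcal I$, the values $\omega(v_{k_1},\dots,v_{k_\ell})$ with $k_1<\dots<k_\ell$ in $\mathcal I$ are the coordinates of $\omega$ in the basis $(v_k)_{k\in\mathcal I}$. Each of the users $k_1,\dots,k_\ell$ can compute this value.

\section*{Appendix F: Proof of Theorem~\ref{T:ex}}
Call a user active if it does not request file~1. The number $X$ of active users has mean $\nu$ and variance at most $\nu$. Hence $\Pr[|X-\nu|>\nu^{2/3}]\to0$, and the Cauchy--Schwarz inequality gives $\E[X\mathbf 1[X>A]]=o(\nu)$.

First, we bound $\Rf$. Every user stores file~1. All other files are encoded by Lemma~\ref{L:emb} with $\ell=m$, which uses a fraction $m/A$ of each. If $X\le A$, choose a set $\mathcal I$ of $A$ users containing the active ones, and give its other members a dummy request for file~2. In the coordinates of $\mathcal I$, send the usual XOR for each $(m+1)$-subset of $\mathcal I$~\cite{MN}. The load is $(A-m)/(m+1)$. If $X>A$, send the files of the active users directly. This proves the first bound.

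Next, consider any uncoded placement, and let $r=\nu-\lceil\nu^{2/3}\rceil$. With probability $1-o(1)$, there are at least $r$ active users and all active users request distinct files. Condition on this event, and choose $r$ active users $u_1,\dots,u_r$ uniformly and in uniform order. By symmetry, $\{u_1,\dots,u_k\}$ is a uniform $k$-subset of the users. Independently of it, the request of $u_k$ is uniform on $\{2,\dots,N\}$.

A bit stored by $\ell$ users is stored by none of $u_1,\dots,u_k$ with probability
\[
\prod_{i=0}^{k-1}\Big(1-\frac\ell{K-i}\Big)_+\ge\Big(1-\frac\ell{K-\nu}\Big)_+^k .
\]
The right side is convex and nonincreasing in $\ell$. The mean of $\ell$ over the bits of files $2,\dots,N$ is at most $KM/\nu^3$. By \eqref{e:acyc} and Jensen's inequality,
\[
\Ru(M)\ge(1-o(1))\sum_{k=1}^r\Big(1-\frac{m+o(1)}\nu\Big)^k=(1-o(1))\,\nu\,\frac{1-e^{-m}}m .
\]

\section*{Appendix G: Proof of Theorem~\ref{T:zipf}}
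Describe a scheme by its saving $s=1-\E R(\mathbf d)/K$ and its normalized memory $\tau=KM/N$. Let $s_{\rm f}(\tau)$ and $s_{\rm u}(\tau)$ be the optimal savings. They are concave and take values in $[0,1]$.

We use $p_n\le1/n$ throughout. The expected number of repeated requests is at most $K(L(x)+o(1))+K^2/(xN)$ for every $x>0$. It is therefore $o(K)$.

\subsection*{Choice of a Multiplier}
Split each of the $\lfloor xN\rfloor$ most popular files into $K$ parts, one for each user, and leave the others uncached. Let $P$ be the total popularity of the cached files. Pairwise XOR delivery has average load
\[
K(1-P)+\tfrac{K-1}2\big(1-(1-P)^2\big)\le K(1-P^2/2).
\]
Thus
\begin{equation}\label{e:low}
s_{\rm u}(x)\ge L(x)^2/2-o(1).
\end{equation}
In the other direction, an uncoded placement stores at most $\tau NF$ distinct bits in total. By \eqref{e:acyc}, every requested bit that nobody stores adds to the load. Hence $s_{\rm u}(\tau)\le L(x)+\tau/x+o(1)$ for every $x>0$.

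Choose $x_1$ with $L(x_1)^2/2>3x_1$. Then choose $\tau_0<x_1$ such that $s_{\rm u}(\tau_0)\le x_1/2$ in all sufficiently large systems. Fix $\tau\in(0,\tau_0)$, and suppose for contradiction that $s_{\rm f}(\tau)-s_{\rm u}(\tau)\to0$ along a subsequence.

Let $\lambda$ be a supergradient of $s_{\rm f}$ at $\tau$. Comparing with the values at $x_1$ and at $0$ gives $2\le\lambda\le1/\tau$ eventually. The number
\[
V=s_{\rm f}(\tau)-\lambda\tau
\]
bounds the \emph{value} $s-\lambda\tau'$ of every file-wise scheme with any memory $\tau'$. By \eqref{e:low} and the unboundedness of $L(x)^2/x$, eventually $V\ge v$ for a constant $v>0$. By assumption, some uncoded scheme has value $V-o(1)$. We turn it into a file-wise scheme with value above $V$.

\subsection*{Step 1: Limiting the Replication}
Time-share the scheme over all permutations of the users. The number of bits of a file stored by exactly a given set of users then depends only on the size of the set. Call this size the level of those bits.

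Whenever $\lambda\ell\ge Np_n$ and $\ell\ge1$, remove the level-$\ell$ bits of file $n$ from the caches, and send them directly whenever file $n$ is requested. If they form a fraction $b$ of the file, the saving falls by at most $p_nb$ and the normalized memory falls by $\ell b/N$. So the value does not decrease.

Afterwards, all levels of file $n$ are at most $Np_n/\lambda\le N/(2n)$. In particular, files $n>N/2$ are uncached. Fix $x>0$ with $L(x)\le v/2$. All levels of the files $n>xN$ are at most $T=1/(2x)$.

\subsection*{Step 2: Delivering the Cores}
Let $P_0=L(1/2)$ and $A=\lfloor K(1+P_0)/2\rfloor$. With probability $1-o(1)$, some set $\mathcal I$ of $A$ users contains everyone who requests a file $n\le N/2$. Consider such a request vector.

The \emph{core} of a file consists of its bits stored by at least one user in $\mathcal I$. The core of file $n$ has a size $c_nF$ that does not depend on $\mathcal I$. A fraction $\binom{K-A}\ell/\binom K\ell$ of the level-$\ell$ bits lies outside the core. With $\eta=\frac12((1-P_0)/2)^T$, we therefore have $c_n\le1-\eta$ for all $n>xN$, eventually.

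We claim that each user in $\mathcal I$ can be sent the core of its file with a total of
\begin{equation}\label{e:core}
\Big(R(\mathbf d)-\sum_{n\in\D}(1-c_n)\Big)F+O(\log F)
\end{equation}
bits. The argument is the covering by translates used in index coding~\cite{Alon}.

Set the unrequested files to zero. Let $\mathcal C$ be a largest set of contents of the requested files that produce the same broadcast. Its density is at least $2^{-R(\mathbf d)F}$. Suppose that two elements of $\mathcal C$ have the same cores. The users in $\mathcal I$ have the same caches in both, so they decode the same files. Thus all files $n\le N/2$ agree. Only these files are cached, so the remaining users also have the same caches and decode the same files. The two elements are therefore equal.

It follows that the projection $\mathcal C'$ of $\mathcal C$ onto the cores has density at least
\[
\epsilon=2^{-(R(\mathbf d)-\sum_{n\in\D}(1-c_n))F}.
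\]
On $\mathcal C'$, the cache of each user in $\mathcal I$ determines the core that it wants. The same holds on every translate of $\mathcal C'$, since caches and cores are coordinate projections. The space of cores has at most $2^{KF}$ points. By a union bound, some $\lceil KF/\epsilon\rceil$ translates cover it. Sending the index of a translate that contains the actual cores proves \eqref{e:core}.

\subsection*{Step 3: Shortening the Files}
Replicate the scheme so that $F$ is large and suitably divisible, with the system held fixed. We now serve a library whose files have $(1-\eta)F$ bits.

Take the first $\min\{c_n,1-\eta\}F$ bits of the new file $n$, and pad them with zeros to length $c_nF$. Split the result into blocks, one for each $\ell\ge1$. Block $\ell$ has as many bits as the old file had that were stored by exactly $\ell$ users of $\mathcal I$. Encode block $\ell$ by Lemma~\ref{L:emb}, over a field of characteristic two. This placement is file-wise, does not depend on $\mathcal I$, and uses the same number of cache bits as before.

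For every $\mathcal I$, the transformed blocks are known to the users of $\mathcal I$ in exactly the pattern of the old cores. Deliver them by \eqref{e:core}, and send the remaining $(1-\eta-c_n)_+F$ bits of each requested file directly. The total length is at most
\[
\big(R(\mathbf d)-\eta\,|\{n\in\D:n>xN\}|\big)F+O(\log F).
\]
If no suitable $\mathcal I$ exists, send all requested files directly. This adds $o(K)F$ on average.

The average length has thus fallen by at least $(\eta K(1-L(x))-o(K))F$. Normalize by the new file size. If the scheme of Step~1 has saving $s$ and memory $\tau'$, the new one has saving at least $(s-\eta L(x))/(1-\eta)-o(1)$ and memory $\tau'/(1-\eta)$. Its value is at least
\[
\frac{V-\eta L(x)}{1-\eta}-o(1)\ge V+\frac{\eta v}2-o(1).
\]
This exceeds $V$ in all sufficiently large systems, a contradiction.

\end{document}
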